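# The Number of Comparisons Needed to Find a Nearly Most Preferred Solution under an Unknown Oblique Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker ranks the solutions of a multiple criteria program by an unknown oblique norm with at most $k$ facets per orthant, and can only be asked to compare two feasible solutions. We prove that $(\log 1/\epsilon)^{k+o(1)}$ comparisons of properly nondominated solutions suffice to come within a factor $1+\epsilon$ of the most preferred solution. No convexity of the program is assumed. For four or more criteria the exponent $k$ is optimal. Here the answers are exact, $k$ is known and fixed, and the number and range of the criteria are fixed. The proof also yields coresets of size $(\log\Delta)^{k-1+o(1)}$ for covering a subset of $\{-\Delta,\dots,\Delta\}^n$ by $k$ slabs, for fixed $n$, $k$ and dilation factor.

**Key Words.** Multiple Criteria Programming, Oblique Norms, Interactive Methods, Pairwise Comparisons, Coresets.

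## 1 Introduction

Oblique norms are the absolute polyhedral norms that increase strictly with every criterion. Schandl, Klamroth and Wiecek (2002) showed that their minimizers are exactly the properly nondominated solutions of a general multiple criteria program. They also proposed these norms as piecewise linear models of preference, in which every facet carries its own trade-offs, and named the choice of a preferred solution as the purpose of the theory. This requires the decision maker's norm, which the analyst does not know. We ask how many questions are needed to make up for that.

Interactive methods such as those of Steuer and Choo (1983) and Korhonen et al. (1984) show nondominated solutions to the decision maker and ask which are better. If the program is discrete or nonconvex, the available solutions may be badly placed for learning trade-offs, and a good solution may lie among poor ones. The bounds on the number of questions that are closest to our problem concern linear value functions. Nanongkai et al. (2012) obtained logarithmic bounds with the help of fictitious alternatives, and Xie et al. (2019) studied the restriction to real ones. Shao et al. (2023) compared policies that may be randomized. Kane et al. (2017) showed, in the context of learning a halfspace, that a small sorted sample determines the labels of many further points. We know of no earlier result that determines the number of comparisons for piecewise linear preferences on general programs.

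In this paper we determine this number up to lower order terms in the exponent. Let the criterion vectors form a compact subset of $[1,M]^n$, and let the norm have at most $k$ facets per orthant, with $k$ known. For every $\theta>0$ we give a deterministic procedure that shows only properly nondominated solutions and comes within a factor $1+\epsilon$ of the optimum after
$$O\big(\log^{k+\theta}(M/\epsilon)\big)$$
comparisons. The constant depends on $n$, $k$ and $\theta$. For $n\ge4$ and $M\geq 2$, every procedure, even a randomized one, needs
$$\Omega\big((\log(1/\epsilon)/\log\log(1/\epsilon))^k\big)$$
comparisons on some program. Thus each facet costs one logarithmic factor, and the number of criteria does not enter the exponent. Without a bound on the number of facets, $\Omega(\epsilon^{-(n-1)/2})$ comparisons are necessary.

The main difficulty is that a comparison does not reveal which facet decided it. The same difficulty arises when a point set is covered by $k$ slabs. Har-Peled (2004) showed that this problem has no representative subsets (coresets) of bounded size. For integer coordinates of size at most $\Delta$, Edwards and Varadarajan (2005) found coresets of size polynomial in $\log\Delta$, with an exponent that depends on both $n$ and $k$. The best exponent known to us is $O(nk)$, obtained by Tukan et al. (2022) for slabs of equal width and a constant dilation factor. We reduce the exponent to $k-1+o(1)$ in every fixed dimension.

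Section 2 describes the model. Section 3 proves the geometric estimate on which the upper bounds rest. Representative subsets are constructed in Section 4, and the bounds on the number of comparisons follow in Section 5. Section 6 discusses the scope of the results.

## 2 Problem Formulation

We use the following notation.

- Subscripts denote components, and superscripts enumerate vectors.
- $\langle u,z\rangle$ is the scalar product, $|z|$ is the vector of absolute values, and $\mathbf 1=(1,\dots,1)$.
- $u>0$ and $z\leqq z'$ are meant componentwise.
- Logarithms are to base 2.

Consider a program in which $n$ criteria are minimized. We assume only that its set $Z$ of feasible criterion vectors is a nonempty compact subset of $[1,M]^n$. The origin serves as the utopia point. The set of properly nondominated points in the sense of Geoffrion (1968) is denoted by $N_p$.

By Lemma 3.9 and Section 4 of Schandl et al. (2002), the oblique norms with at most $k$ facets per orthant are the functions
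$$\gamma(z)=\max_{1\le l\le k}\langle u^l,|z|\rangle,\qquad u^1,\dots,u^k>0. \tag{1}$$
We call this class $\Gamma_k$. Weighted sums belong to $\Gamma_1$, and augmented weighted Tchebycheff norms belong to $\Gamma_n$.

**Lemma 2.1 (Schandl et al., 2002, Theorem 5.4)** Every minimizer of an oblique norm over $Z$ belongs to $N_p$.

The decision maker has a norm $\gamma\in\Gamma_k$. A *comparison* presents two points $z,z'\in Z$ and reveals the sign of $\gamma(z)-\gamma(z')$. A *procedure* knows $Z$, $k$ and $\epsilon\in(0,\frac12]$. It chooses comparisons adaptively and must return an *$\epsilon$-optimal* point, that is, a point $z\in Z$ with
$$\gamma(z)\le(1+\epsilon)\min_{z'\in Z}\gamma(z').$$
Only comparisons are counted. Let $Q(n,k,M,\epsilon)$ be the smallest number such that every $Z$ admits a deterministic procedure that uses at most this many comparisons for every $\gamma\in\Gamma_k$.

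## 3 Layered Sequences

Suppose that some points have been sorted, and a further point might still be better than all of them. Then $k$ linear functions explain the order of the sorted points and are all small at the new point. In this section we bound the length of sequences in which every point has such an explanation.

**Definition 3.1** Let $k,h,L$ be positive integers and $\kappa\ge1$. A *layered sequence* is a sequence $x^1,\dots,x^m\in\mathbb R^n$, possibly with repetitions, that is divided into at most $L$ consecutive blocks. It comes with vectors $u^{il}\in\mathbb R^n$ for $i\le m$, $l\le k$, and with colors $c(i,j)\in\{1,\dots,k\}$ for $j<i$. The numbers $a_l(i,j):=\langle u^{il},x^j-x^i\rangle$ satisfy the following conditions.

(i) For the indices $j<i$ in the block of $i$ there are numbers $V_{il}(j)\ge1$, nondecreasing in $j$, such that $V_{il}(j)\le a_l(i,j)\le\kappa V_{il}(j)$ whenever $l=c(i,j)$.

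(ii) If $j$ lies in an earlier block than $i$ and $l=c(i,j)$, then $|a_l(i,j)|\le\kappa$.

(iii) $|a_l(i,j)|\le\kappa2^L$ for all $i,j,l$.

(iv) For every $i$ there are $h$ affine functions such that $c(i,j)$ is determined by their signs at $x^j$ and by whether $j$ lies in the block of $i$.

We will show that $m\le L^{k+o(1)}$. We begin with the colors.

**Definition 3.2** A $k$-coloring of the pairs $j<i$ of a finite set $S$ of integers is *$(n,h)$-simple* if there are points $p^j\in\mathbb R^n$ and, for every $i$, $h$ affine functions whose signs at $p^j$ determine $c(i,j)$. For nonempty $I,J\subseteq S$ we write $I\to_lJ$ if $\max J<\min I$ and $c(i,j)=l$ for all $i\in I$, $j\in J$. Given a partition of $S$, a pair $(i,j)\in S\times S$ is *regular* if the parts $I\ni i$ and $J\ni j$ satisfy $I\to_lJ$ or $J\to_lI$ for some $l$.

The next lemma is a variant of the regularity lemma for semialgebraic relations, see Fox et al. (2016). We derive it from the cutting lemma (Chazelle and Friedman, 1990; Matoušek, 2002, Section 6.5), which states the following. Given $H$ hyperplanes and $1<r\le H$, the space $\mathbb R^n$ is the union of $O_n(r^n)$ closed full-dimensional convex polyhedra, the interior of each of which meets at most $H/r$ of the hyperplanes.

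**Lemma 3.3** For all $n,k,h$ and $\delta>0$ there is a number $B$ with the following property. Every set $S$ with $|S|\ge B$ and an $(n,h)$-simple coloring has a partition into at most $B$ parts for which at most $\delta|S|^2$ pairs are not regular.

*Proof.* Replace every nonconstant affine function $\varphi$ by the two hyperplanes $\varphi=\pm\xi$, with a small generic $\xi>0$, and add further generic hyperplanes if necessary. Then every $i$ owns exactly $2h$ hyperplanes. They are all distinct and contain no point $p^j$, and the position of $p^j$ relative to the hyperplanes of $i$ determines $c(i,j)$.

Fix an integer $r\ge\max\{2,(4h+2)/\delta\}$, let $|S|\geq r$, and apply the cutting lemma. Assign every $j$ to a polyhedron that contains $p^j$. Say that $i$ *crosses* a polyhedron if one of its hyperplanes meets the interior. If $i$ does not cross a polyhedron, then $c(i,j)$ is the same for all $j<i$ assigned to it. The *type* of $i$ records, for every polyhedron, either that $i$ crosses it or this common color (color 1 if there is no such $j$).

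Divide $S$ into $r$ intervals of size at most $2|S|/r$. Put two indices into the same part if they have the same interval, polyhedron and type. The number of parts is bounded in terms of $n,k,r$. If $j$ lies in an earlier interval than $i$ and $i$ does not cross the polyhedron of $j$, then $(i,j)$ and $(j,i)$ are regular. Hence at most $(2+4h)|S|^2/r$ pairs are not regular. □

Our induction lowers the dimension separately for each color. It therefore uses the following more flexible notion.

**Definition 3.4** A *system* consists of a finite nonempty set $S$ of integers with an $(n,h)$-simple $k$-coloring, dimensions $0\le d_l\le n$, vectors $x^{jl},u^{il}\in\mathbb R^{d_l}$, and positive numbers $V_{il}(j)$ that are nondecreasing in $j\in S$, such that
$$V_{il}(j)\le\langle u^{il},x^{jl}-x^{il}\rangle\le\kappa V_{il}(j)\qquad\text{whenever } j<i \text{ and } c(i,j)=l. \tag{2}$$
A color $l$ is *active* if $d_l\ge1$. For an active $l$, a nonempty set $I\subseteq S$ is *$l$-flat* if there are $\bar x^j,\bar u^i\in\mathbb R^{d_l-1}$ with
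$$\big|\langle\bar u^i,\bar x^j-\bar x^{j'}\rangle-\langle u^{il},x^{jl}-x^{j'l}\rangle\big|\le\tfrac12V_{il}(\min I)\qquad\forall i,j,j'\in I.$$
It is *flat* if it is $l$-flat for some active $l$.

By (2), only active colors occur. Nonempty subsets of $l$-flat sets are $l$-flat. For nonempty $I\subseteq S$ define
$$\mathcal U_l(I):=\{u^{il}/V_{il}(\min I):i\in I\},\qquad \mathcal D_l(I):=\{x^{jl}-x^{j'l}:j,j'\in I\},$$
$$R_l(I):=\max\{|\langle u,y\rangle|:u\in\mathcal U_l(I),\ y\in\mathcal D_l(I)\},$$
$$L_l(I):=\log(2+R_l(I)),\qquad \pi(I):=\prod_{l=1}^kL_l(I).$$
For an active $l$, let $\alpha_l(I)$ and $\beta_l(I)$ be the largest absolute determinants of $d_l$ vectors from $\mathcal U_l(I)$ and from $\mathcal D_l(I)$, respectively. None of these numbers increases when $I$ is replaced by a subset. Put $\tau:=(2n)^{-n}$.

**Lemma 3.5** Let $l$ be active and let $I,J\subseteq S$ be nonempty.

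(i) If $\rho\ge1$ and $|\langle u,y\rangle|\le\rho$ for all $u\in\mathcal U_l(I)$, $y\in\mathcal D_l(J)$, then $\alpha_l(I)\beta_l(J)\le n!\rho^n$.

(ii) If $I$ is not $l$-flat, then $\alpha_l(I)\beta_l(I)\ge\tau\max\{1,R_l(I)\}$.

(iii) $I$ is the union of at most $2R_l(I)+1$ sets that are $l$-flat.

*Proof.* We omit the index $l$. A product of two determinants is the determinant of the matrix of scalar products, which gives (i).

If $\beta(I)=0$, the points $x^j$, $j\in I$, lie in a hyperplane. Then $I$ is $l$-flat, and (ii) and (iii) hold. Otherwise apply an invertible linear map to the $x^j$, and its inverse transpose to the $u^i$, so that $d$ vectors attaining $\beta(I)$ become the unit vectors. This preserves scalar products and $\alpha(I)\beta(I)$. Now $\beta(I)=1$, and Cramer's rule gives $\mathcal D(I)\subseteq[-1,1]^d$.

(ii) Choose $d$ vectors from $\mathcal U(I)$ successively, each at the largest Euclidean distance from the span of the previous ones. Let $\sigma_1\ge\dots\ge\sigma_d$ be these distances. All of $\mathcal U(I)$ lies within $\sigma_d$ of a subspace of dimension $d-1$. Orthogonal projection onto it changes the scalar products with $\mathcal D(I)$ by at most $\sigma_d\sqrt d$. Since $I$ is not $l$-flat, $\sigma_d>1/(2\sqrt d)$. Moreover $R(I)\le\sigma_1\sqrt d$. Therefore
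$$\alpha(I)\ge\sigma_1\cdots\sigma_d\ge(2\sqrt d)^{-d}\max\{1,R(I)\}.$$

(iii) The last coordinates of the $x^j$, $j\in I$, lie in an interval of length 1. The last coordinate of every $u\in\mathcal U(I)$ is at most $R(I)$ in absolute value, since the last unit vector belongs to $\mathcal D(I)$. Cut the interval into $\lfloor2R(I)\rfloor+1$ equal pieces. Within one piece, deleting the last coordinate changes the normalized scalar products by at most $\frac12$. □

The following lemma is the central step. In its proof we sort the parts of a partition by their volumes $\beta_l$. Parts that lie, in color $l$, between two parts of similar volume have a union with small $L_l$. In this way $\pi$ can be reduced at nearly the same rate as the number of points.

**Lemma 3.6** For every $\theta>0$ there is $C=C(n,k,h,\kappa,\theta)$ such that every system satisfies $|S|\le C\pi(S)^{1+\theta}$.

*Proof.* We use induction on $d_1+\dots+d_k$, for all $\kappa$ simultaneously. If the sum is zero, no color occurs and $|S|=1$. The inductive step has five parts.

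1. *Flat sets and the choice of $S$.*
Let $I$ be $l$-flat. In color $l$ use the vectors $\bar x^j,\bar u^i$ and the numbers $V_{il}/2$. This gives a system on $I$ with $d_l$ reduced by one and with $\kappa$ replaced by $2\kappa+1$. The new value of $R_l(I)$ is at most $2R_l(I)+1$, so $\pi(I)$ at most doubles. By induction there is a constant $C'$ with
$$|I|\le C'\pi(I)^{1+\theta}\qquad\text{for every flat } I. \tag{3}$$
Replace $S$ by a nonempty subset that maximizes $|S|/\pi(S)^{1+\theta}$. It suffices to bound this ratio, and now
$$|U|/|S|\le\big(\pi(U)/\pi(S)\big)^{1+\theta}\qquad\text{for all nonempty } U\subseteq S. \tag{4}$$

2. *Constants and the partition.*
Put $\nu:=2^k+1$ and $c_0:=1/(2k\nu^3)$. Choose positive integers $K$ and then $T$ with
$$c_0K^\theta\ge2,\qquad 2^T>2K^k(4n)^{k(1+\theta)}. \tag{5}$$
Let $\mu:=(c_0/K)^T/(2K^k)$, and take $B$ from Lemma 3.3 for $\delta:=\mu^2/\nu^2$. Finally put
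$$A:=(n!\kappa^n/\tau)^2,\qquad L_0:=K^T\log(3A).$$
We are done if $|S|<B$. If $L_l(S)\le L_0$ for an active $l$, we are done by Lemma 3.5 (iii) and (3). Otherwise take the partition of Lemma 3.3, and call a part *large* if it has at least $|S|/(2B)$ elements. If a large part is flat, (3) again finishes the proof.

   We may thus assume that $L_l(S)>L_0$ for all active $l$ and that no large part is flat. We derive a contradiction to (4).

3. *Labels.*
The large parts contain at least half of $S$. For an active $l$, the *$l$-label* of a large part $I$ is $\log\beta_l(I)$. Lemma 3.5 (ii) gives
$$\tau/\alpha_l(S)\le\beta_l(I)\le\beta_l(S).$$
By Lemma 3.5 (i), the $l$-labels therefore lie in an interval of length $nL_l(S)+\log(n!/\tau)\le2nL_l(S)$. Cut each of these intervals into $K$ equal pieces. We obtain a union $S_0$ of large parts with $|S_0|\ge|S|/(2K^k)$ whose $l$-labels lie in an interval of length
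$$w_l:=2nL_l(S)/K.$$

4. *One reduction step.*
Let $S'$ be a union of large parts with $|S'|\ge\mu|S|$. Suppose that, for each active $l$, its $l$-labels lie in an interval of length $w_l\ge\log(3A)$. We claim that there are an active $l$ and a union of parts $U\subseteq S'$ with
$$|U|\ge c_0|S'|,\qquad L_l(U)\le2w_l. \tag{6}$$

   Draw $\nu$ elements of $S'$ independently and uniformly. A given pair is not regular with probability at most $\delta/\mu^2=\nu^{-2}$. So with probability at least $\frac12$ all pairs are regular, and in particular the elements are distinct.

   In that case three of them, $j_0<j<i$, satisfy $c(i,j)=c(j,j_0)$. This follows as in Seidenberg (1959). Assign to each drawn element the set of colors that join it to smaller drawn elements. If there were no such triple, then for $j<i$ the color $c(i,j)$ would belong to the set of $i$ but not to that of $j$. This would give $2^k+1$ different subsets of $\{1,\dots,k\}$.

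   There are fewer than $\nu^3$ choices for the three draws and $k$ choices for the color. By averaging, there are a color $l$ and parts $I,J_0\subseteq S'$ such that the union $U$ of all parts $J\subseteq S'$ with $I\to_lJ\to_lJ_0$ has at least $c_0|S'|$ elements. Then $I\to_lU\to_lJ_0$.

   For $i\in I$ and $j\in U$, (2) gives $0\le\langle u^{il},x^{jl}-x^{il}\rangle\le\kappa V_{il}(\min I)$. Taking differences and using Lemma 3.5 (i), we get the first of the inequalities
$$\alpha_l(I)\beta_l(U)\le n!\kappa^n,\qquad \alpha_l(U)\beta_l(J_0)\le n!\kappa^n.$$
The second follows in the same way. Neither $I$ nor $U$ is $l$-flat, since each contains a large part. Applying Lemma 3.5 (ii) to $U$ and then to $I$ yields
$$R_l(U)\le\frac{\alpha_l(U)\beta_l(U)}{\tau}\le\frac{(n!\kappa^n)^2}{\tau\,\alpha_l(I)\beta_l(J_0)}\le A\,\frac{\beta_l(I)}{\beta_l(J_0)}\le A2^{w_l}.$$
Hence $L_l(U)\le w_l+\log(3A)\le2w_l$, which proves (6).

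5. *Iteration.*
For $t=1,\dots,T$, apply part 4 to $S_{t-1}$ and obtain $l$ and $U$. Cut the interval of $l$-labels into $K$ equal pieces. Let $S_t$ be the union of the parts of $U$ with labels in the most populated piece, and replace $w_l$ by $w_l/K$. Then $|S_t|\ge(c_0/K)|S_{t-1}|$, so $|S_t|\ge\mu|S|$ throughout. At the start of each step all $w_l$ are at least $2nL_0/K^T$, so part 4 applies every time.

   Suppose that color $l$ is selected $t_l$ times. Its last selection gives
$$L_l(S_T)\le4nK^{-t_l}L_l(S),$$
and this is trivially true if $t_l=0$. Since $\sum_lt_l=T$, we have $\pi(S_T)\le(4n)^kK^{-T}\pi(S)$. Now (4) implies
$$\frac{(c_0/K)^T}{2K^k}\le\big((4n)^kK^{-T}\big)^{1+\theta},$$
that is, $(c_0K^\theta)^T\le2K^k(4n)^{k(1+\theta)}$. This contradicts (5). □

**Theorem 3.7** For every $\theta>0$ there is $C=C(n,k,h,\kappa,\theta)$ such that every layered sequence has length at most $CL^{k+\theta}$.

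*Proof.* Let $p(j)\in\{1,\dots,L\}$ be the number of the block of $j$. Add one coordinate:
$$\hat x^j:=(x^j,-2^{p(j)}),\qquad \hat u^{il}:=(u^{il},4\kappa2^{-p(i)}).$$
Then
$$\langle\hat u^{il},\hat x^j-\hat x^i\rangle=a_l(i,j)+4\kappa\big(1-2^{p(j)-p(i)}\big).$$
Within a block nothing changes. If $p(j)<p(i)$ and $l=c(i,j)$, the value lies in $[\kappa,5\kappa]$.

Put $V_{il}(j):=1$ on earlier blocks, and extend $V_{il}$ to $j\ge i$ by its last value (by 1 if $i=1$). Using $\hat x^j$ in every color, we obtain (2) with $5\kappa$ in place of $\kappa$. One affine function of the new coordinate recognizes the block of $i$, so the coloring is $(n+1,h+1)$-simple. Finally, $R_l(\{1,\dots,m\})\le6\kappa2^L$ for all $l$. Lemma 3.6 with $\theta/k$ in place of $\theta$ gives the result. □

## 4 Construction of Representative Subsets

A *slab* is a set $\{x:|\langle u,x\rangle-b|\le w\}$ with $w\ge0$. Its *$\lambda$-dilate* is obtained by replacing $w$ with $\lambda w$. Given a finite set $X$, we call the slab *$L$-thick* if $w>0$ and $|\langle u,x-x'\rangle|\le2^Lw$ for all $x,x'\in X$.

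The bound of Theorem 3.7 allows $L$ blocks. Using one block $L$ times saves a factor $L$.

**Theorem 4.1** Let $\lambda>1$, $\theta>0$, and let $L$ be a positive integer. Every finite set $X\subset\mathbb R^n$ has a subset $Y$ with
$$|Y|\le C(n,k,\lambda,\theta)\,L^{k-1+\theta}$$
such that, whenever $k$ slabs that are $L$-thick cover $Y$, their $\lambda$-dilates cover $X$.

*Proof.* Start with $Y=\varnothing$. As long as there are slabs $(u^l,b_l,w_l)$, $l=1,\dots,k$, that violate the assertion, append to $Y$ a point $z\in X$ that maximizes
$$\rho(x):=\min_l|\langle u^l,x\rangle-b_l|/w_l.$$
Since $\rho(z)>\lambda$, the point is new, so the process ends.

Consider one step. After changing signs, $g_l:=b_l-\langle u^l,z\rangle\ge\rho(z)w_l$ for all $l$. Put $\eta:=\lambda/(\lambda-1)$, and attach the vectors $\eta u^l/g_l$ to $z$.

- Every earlier point $x$ of $Y$ lies in some slab $l$, and then $\langle\eta u^l/g_l,x-z\rangle\in[1,2\eta]$.
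- Every $x\in X$ lies in the $\rho(z)$-dilate of some slab $l$, and then $\langle\eta u^l/g_l,x-z\rangle\in[0,2\eta]$.
- For all $l$ and all $x\in X$, thickness gives $|\langle\eta u^l/g_l,x-z\rangle|\le\eta2^L$.

Write down the final sequence $Y$ exactly $L$ times, each copy being a block. Color pairs within a block by the smallest $l$ in the first item, and pairs from different blocks by the smallest $l$ in the second. The result is a layered sequence with $V_{il}\equiv1$, $\kappa=2\eta$ and $h=4k$. Theorem 3.7 gives $L|Y|\le CL^{k+\theta}$. □

For integer points the thickness assumption can be dropped.

**Corollary 4.2** Let $\lambda>1$, $\theta>0$ and $\Delta\ge2$. Every set $X\subseteq\{-\Delta,\dots,\Delta\}^n$ has a subset $Y$ with $|Y|\le C(n,k,\lambda,\theta)(\log\Delta)^{k-1+\theta}$ such that, whenever $k$ slabs cover $Y$, their $\lambda$-dilates cover $X$. If $n\ge k$ and $\lambda<3$, some sets $X$ require $\Omega_k((\log\Delta)^{k-1})$ points.

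*Proof.* Decreasing $\lambda$ if necessary, assume that it is rational. Suppose that a slab contains $Y'\subseteq X$ while its $\lambda$-dilate misses $z\in X$. After a slight widening, a scaling and possibly a change of sign, its parameters satisfy
$$|\langle u,y\rangle-b|\le w\quad(y\in Y'),\qquad b-\langle u,z\rangle\ge\lambda w+1,\qquad w\ge1.$$
By Cramer's rule, this linear system in $n+2$ unknowns has a solution whose entries are at most $\Delta^{O_{n,\lambda}(1)}$ in absolute value. That solution defines an $L$-thick slab with $L=O_{n,\lambda}(\log\Delta)$. Hence any $k$ violating slabs can be replaced by thick ones, and Theorem 4.1 applies.

For the lower bound take all points $(2^{a_1},\dots,2^{a_k},0,\dots,0)$ with nonnegative integers $a_l$ of sum $\lfloor\log\Delta\rfloor$. Given one of them, all others lie in the slabs $0\le x_l\le2^{a_l-1}$, $l=1,\dots,k$. For $\lambda<3$ the dilates miss the given point. Thus $Y=X$. □

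## 5 Finding a Preferred Point

We now describe the procedure. Put $\epsilon':=\epsilon/3$ and $L:=\lceil\log(2M/\epsilon')\rceil$. Let $C_1$ be the constant of Theorem 3.7 for $\kappa=3$ and $h=k^2+2k$, and put
$$s:=C_1L^{k-1+\theta}.$$

Cover $[1,M]^n$ by at most $2^{nL}$ cubes of side $\epsilon'$. From every cube that meets $N_p$ choose one point of $N_p$, and call the resulting set $Z_0$. By Lemma 2.1, every minimizer $\bar z$ of a norm $\gamma\in\Gamma_k$ has a representative $z\in Z_0$ with $z\leqq(1+\epsilon')\bar z$. Hence
$$\min_{Z_0}\gamma\le(1+\epsilon')\min_Z\gamma. \tag{7}$$

Let $\mathcal H_0$ be the set of weak orders on $Z_0$ induced by $\Gamma_k$. Such an order is determined by the signs of the expressions $\langle u^l,z\rangle-\langle u^{l'},z'\rangle$ with $z,z'\in Z_0$. These are at most $H=k^2|Z_0|^2$ linear functions of $nk$ variables, and so they have at most $(2H+1)^{nk}$ sign patterns. Therefore
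$$\log|\mathcal H_0|=O_{n,k}(L). \tag{8}$$

The procedure predicts the order by a majority vote, as in the halving algorithm (see Littlestone, 1988). It then tries to discard a final segment of the predicted list. It maintains a set $X$ of candidates, a set $F$ of finalists, and the set $\mathcal H\subseteq\mathcal H_0$ of orders that agree with all answers so far.

**Procedure 5.1** Start with $X=Z_0$ and $F=\varnothing$. While $X\ne\varnothing$, perform the following round.

1. If there is a pair in $X$ for which no answer is shared by more than three quarters of $\mathcal H$, ask for this comparison and *abandon* the round.

2. Otherwise the majority answers form a weak order on $X$, because any three of them hold simultaneously in some member of $\mathcal H$. List $X$ accordingly as $z^1,\dots,z^m$, best first. Without asking questions, form the following sets for $t=1,\dots,m$.

   - $Y_t$ consists of $z^1$, $z^t$ and the subset that Theorem 4.1, with $\lambda=2$, provides for $\{z^1,\dots,z^t\}$.
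   - $H_t$ is initially empty. For $i=t+1,\dots,m$ in turn, add $z^i$ to $H_t$ if some $\tilde\gamma\in\Gamma_k$ is nondecreasing, in the order of the list, on the current set $Y_t\cup H_t$ and satisfies
$$(1+\epsilon')\tilde\gamma(z^i)<\tilde\gamma(z^1). \tag{9}$$

   Choose the smallest $t$ with $|H_t|\le s$. It exists because $H_m=\varnothing$.

3. Compare consecutive members of $Y_t\cup H_t$ in the order of the list. If an answer differs from the majority answer of step 2, *abandon* the round. Otherwise *complete* it: add $z^1$ to $F$ and replace $X$ by $\{z^1,\dots,z^{t-1}\}$.

When $X$ is empty, find a best member of $F$ by $|F|-1$ comparisons and return it.

**Lemma 5.2** At most $L$ rounds are completed.

*Proof.* A completed round with $t=1$ is the last one. It suffices to exclude $L$ completed rounds with $t\ge2$. In each such round $|H_{t-1}|>s$. Use these $L$ sets as blocks, each in the order of its own list, and place the blocks of later rounds first. We show that the result is a layered sequence.

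Fix one of the rounds and a point $z\in H_{t-1}$. Let $\tilde\gamma$, with vectors $u^1,\dots,u^k$ as in (1), be the norm that caused $z$ to be added. Put
$$g:=\max_{Y_{t-1}}\tilde\gamma,\qquad w:=g-\tilde\gamma(z),\qquad b_l:=g-\langle u^l,z\rangle\ge w.$$
Since $z^1\in Y_{t-1}$, (9) gives $w\ge\epsilon'g/2$. Every $x\in Z$ satisfies $x\leqq Mz^1$, so $0\le\langle u^l,x\rangle\le Mg$. Thus
$$|\langle u^l,x-x'\rangle|\le Mg\le2^Lw\qquad\forall x,x'\in Z. \tag{10}$$
Attach the vectors $u^l/b_l$ to $z$. Condition (iii) of Definition 3.1 follows from (10).

Let $x$ precede $z$ in its block. Color the pair by the smallest $l$ with $\tilde\gamma(x)=\langle u^l,x\rangle$. Then
$$\langle u^l/b_l,x-z\rangle=\big(\tilde\gamma(x)-\langle u^l,z\rangle\big)/b_l.$$
Along the predecessors of $z$ in the block, $\tilde\gamma(x)$ is nondecreasing and at least $g$. So for each $l$ the right-hand side is nondecreasing and at least 1. This gives condition (i).

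Let $x$ belong to an earlier block. It comes from a later round, so $x\in\{z^1,\dots,z^{t-1}\}$. Every $y\in Y_{t-1}$ satisfies
$$g-w=\tilde\gamma(z)<\tilde\gamma(z^1)\le\tilde\gamma(y)\le g.$$
Hence the $k$ slabs $|\langle u^l,\cdot\rangle-g|\le w$ cover $Y_{t-1}$. They are $L$-thick by (10). By the choice of $Y_{t-1}$, some $l$ satisfies $|\langle u^l,x\rangle-g|\le2w$. Color the pair by the smallest such $l$. Then
$$|\langle u^l/b_l,x-z\rangle|\le(b_l+2w)/b_l\le3,$$
which is condition (ii).

The colors are determined by the signs of $\langle u^l-u^{l'},x\rangle$ and $\langle u^l,x\rangle-g\pm2w$, so condition (iv) holds with $h=k^2+2k$. The sequence has more than $Ls=C_1L^{k+\theta}$ members, contradicting Theorem 3.7. □

**Theorem 5.3** Let $Z\subseteq[1,M]^n$ be nonempty and compact, $0<\epsilon\le\frac12$ and $\theta>0$. For every $\gamma\in\Gamma_k$, Procedure 5.1 returns an $\epsilon$-optimal point after at most
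$$C(n,k,\theta)\log^{k+\theta}(M/\epsilon)$$
comparisons. All points that it shows or returns are properly nondominated.

*Proof.* An abandoned round multiplies $|\mathcal H|$ by at most $\frac34$, and the true order is never removed. By (8) there are $O(L)$ such rounds. By Lemma 5.2 there are at most $L$ others, and $|F|\le L$. By Theorem 4.1 and the choice of $t$, each round uses $O(L^{k-1+\theta})$ comparisons. This proves the bound. Only points of $Z_0\subseteq N_p$ are used.

Consider a point $z^i$, $i\ge t$, that is removed in a completed round. The answers show that $\gamma$ is nondecreasing on $Y_t\cup H_t$. If $z^i$ belongs to this set, then $\gamma(z^1)\le\gamma(z^i)$. If it does not, then $i>t$ and (9) failed for $\tilde\gamma=\gamma$. In both cases $\gamma(z^1)\le(1+\epsilon')\gamma(z^i)$, and $z^1\in F$.

Every point of $Z_0$ is eventually removed. Together with (7) this gives
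$$\min_F\gamma\le(1+\epsilon')^2\min_Z\gamma\le(1+\epsilon)\min_Z\gamma. \qquad\square$$

We turn to lower bounds. They rest on the following observation.

**Lemma 5.4** Let $Z=\{z^0,\dots,z^{m-1}\}$ and let $\mathcal A$ be a nonempty set of indices. Suppose that for each $a\in\mathcal A$ there is a norm $\gamma_a$ that increases strictly along the points $z^b$, $b\ne a$, and for which $z^a$ is the only $\epsilon$-optimal point. If a randomized procedure uses at most $N$ comparisons and succeeds with probability at least $\frac23$ for each $\gamma_a$, then $2N+1\ge\frac23|\mathcal A|$.

*Proof.* Fix the random choices, and answer up to $N$ questions according to the order of the indices. At most $2N+1$ points are shown or returned. If $z^a$ is not among them, the run for $\gamma_a$ is the same, and it fails. Now average over $a$ and over the random choices. □

**Theorem 5.5** Let $n\ge4$ and $k\ge1$. There is $c=c(n,k)>0$ such that for all sufficiently small $\epsilon$ there is a finite set $Z=N_p\subset[1,2]^n$ with the following property. Every randomized procedure that returns an $\epsilon$-optimal point with probability at least $\frac23$ for every $\gamma\in\Gamma_k$ uses, in the worst case, at least
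$$c\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^k$$
comparisons.

*Proof.* We first construct points in $\mathbb R^3$, then convex functions on them, and finally the norms.

1. *The points.*
Let $q\ge2$ be an integer, and put $m:=q^k$, $\Lambda:=4(2k+1)m^3$ and $\rho:=2m^3/\Lambda$. Thus $(2k+1)\rho=\frac12$. Write $b\in\{1,\dots,m-1\}$ with digits $b_1,\dots,b_k$ in base $q$, most significant first. If $b_l$ is its last nonzero digit, put
$$e(b):=(k-l)q+b_l.$$
Define
$$x^0:=0,\qquad x^b:=x^{b-1}+\Lambda^{e(b)}(1,b,b^2).$$
Let $\mathcal A$ consist of the $(q-1)^k$ indices without a zero digit.

2. *The functions.*
Fix $a\in\mathcal A$. Let $c_l$ arise from $a$ by replacing its last $k-l$ digits with zeros, so that $0=c_0<c_1<\dots<c_k=a$. For $l=1,\dots,k$, let $f_l$ be the affine function with gradient $\Lambda^{-e(c_l)}(2c_l^2-1,-4c_l,2)$ and $f_l(x^{c_{l-1}})=0$. Then
$$f_l(x^b)-f_l(x^{b-1})=\Lambda^{e(b)-e(c_l)}\big(2(b-c_l)^2-1\big).$$
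This increment equals $-1$ for $b=c_l$ and is positive otherwise.

   Let $c_{l-1}<b\le a$ and $b\ne c_l$. The last nonzero digit of $b$ either comes after position $l$, or is at position $l$ and smaller than $a_l$. Hence $e(b)<e(c_l)$, and these increments add up to at most $\rho$. For $l\ge2$ we have $e(c_{l-1})>e(c_l)$, so the increment at $b=c_{l-1}$ is at least $\Lambda$. Consequently
$$\begin{aligned}f_l(x^b)&\le-\Lambda&&\text{for } b<c_{l-1},\\ 0\le f_l(x^b)&\le\rho&&\text{for } c_{l-1}\le b<c_l,\\ -1\le f_l(x^b)&\le\rho-1&&\text{for } c_l\le b\le a.\end{aligned}$$

   Put $F_a:=\max_l(f_l+2l\rho)$. For $c_{l-1}\le b<c_l$, the $l$-th term lies in $[2l\rho,(2l+1)\rho]$ and all other terms are at most $-\frac12$. So $F_a$ increases strictly along $x^0,\dots,x^{a-1}$, with values in $(0,\frac12]$, while $F_a(x^a)\le-\frac12$.

   If $a+1<m$, then $e(a+1)>e(a)$ because $a_k\ne0$. Hence $F_a(x^{a+1})\ge\Lambda-1>\frac12$. From $x^a$ on, all $f_l$ increase strictly. Thus $F_a$ is positive and strictly increasing along the points $x^b$, $b\ne a$.

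3. *The norms.*
Put $W:=\Lambda^{kq+1}$. The components of $x^b$ are nonnegative and have sum at most $3m^3\Lambda^{kq}\le W/4$. Therefore the points
$$z^b:=\tfrac32\mathbf 1+W^{-1}\big(x^b_1,\ x^b_2,\ x^b_3,\ -x^b_1-x^b_2-x^b_3,\ 0,\dots,0\big)$$
form a set $Z\subset[1,2]^n$. They all have $l_1$ norm $3n/2$, so $Z=N_p$ by Lemma 2.1.

   All coefficients of $f_l+2l\rho$, including the constant term, are at most $W$ in absolute value. Substitute $x_i=W(z_i-\frac32)$, and then multiply the constant term by $2\langle\mathbf 1,z\rangle/(3n)$, which equals 1 on $Z$. This gives vectors $v^l$ with
$$\|v^l\|_\infty\le2W^2,\qquad\langle v^l,z^b\rangle=f_l(x^b)+2l\rho\quad\forall b.$$
The vectors $u^l:=\mathbf 1+v^l/(4W^2)$ are positive. They define a norm $\gamma_a\in\Gamma_k$ with
$$\gamma_a(z^b)=\frac{3n}2+\frac{F_a(x^b)}{4W^2}.$$
If $\epsilon\le1/(12nW^2)$, then $(1+\epsilon)\gamma_a(z^a)<3n/2<\gamma_a(z^b)$ for all $b\ne a$. So Lemma 5.4 applies with $|\mathcal A|=(q-1)^k$. Since $\log(12nW^2)=O_{n,k}(q\log q)$, we may take $q$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. □

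A bound on the number of facets is essential for a polylogarithmic rate.

**Theorem 5.6** Let $n\ge2$ and let $\epsilon$ be sufficiently small. There is a finite set $Z\subset[1,2]^n$ on which every procedure that succeeds with probability at least $\frac23$ for all oblique norms uses $\Omega_n(\epsilon^{-(n-1)/2})$ comparisons in the worst case.

*Proof.* The Euclidean sphere of radius $r=\frac32\sqrt n$ about the origin passes through the center of $[1,2]^n$. Within the cube it contains $m=\Omega_n(\epsilon^{-(n-1)/2})$ points $z^0,\dots,z^{m-1}$ at mutual distance at least $r\sqrt{6\epsilon}$. Thus $\langle z^a,z^b\rangle\le(1-3\epsilon)r^2$ for $a\ne b$. Put
$$\gamma_a(z):=\max_{b\ne a}\,(1+\epsilon b/m)\langle z^b,|z|\rangle.$$
Then $\gamma_a(z^b)=(1+\epsilon b/m)r^2$ for $b\ne a$, whereas
$$(1+\epsilon)\gamma_a(z^a)\le(1+\epsilon)^2(1-3\epsilon)r^2<r^2.$$
Apply Lemma 5.4. □

Theorems 5.3 and 5.5 together determine the exponent.

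**Corollary 5.7** For fixed $n\ge4$, $k\ge1$ and $M\ge2$,
$$Q(n,k,M,\epsilon)=\big(\log(1/\epsilon)\big)^{k+o(1)}\qquad\text{as }\epsilon\to0.$$

## 6 Conclusions

An oblique norm with a known bound on its number of facets can be nearly minimized over a general multiple criteria program without being known. Comparisons between properly nondominated solutions suffice, and for fixed $n$, $k$ and $M$ their number is polylogarithmic in $1/\epsilon$. The flexibility that Schandl et al. (2002) saw in these norms has a definite price: with four or more criteria, each further set of trade-offs raises the exponent by exactly one.

The results concern the amount of information that the decision maker must supply. The procedure needs exact answers and access to the set $Z_0$, and we have not counted its computational work. The constants in Section 3 are far too large for practical use. It remains open how they must depend on $n$ and $k$, whether $\theta$ can be removed, and what the exact exponent is for two and three criteria.
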